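# How mixed should memberships be? The optimal noise for learning logistic-normal self-exciting networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a logistic-normal self-exciting process, each event carries a vector of memberships in $K$ categories, and each edge of the network carries a $K\times K$ matrix of influences. The Gaussian noise in the marks corrupts the responses, but it also generates the covariates. We ask which noise makes the network easiest to learn. For isotropic noise we find the high-dimensional minimax rate, with sharp dependence on $K$, the noise level and the event probability. More noise can help polynomially: the normalized squared error per edge falls from order $K^4$ to order $K^3\log K$ as the marks pass through the freezing transition of the random energy model. Our main result is that the smallest such error, over all intercepts and all noise covariances, is $(27/2+o(1))K^3\log K$. At every asymptotic optimum, two categories drawn from the same mark agree with probability tending to $1/3$. The proof rests on a Kraft-type inequality for arbitrary logistic-normal distributions. We also show that rounding marks to their top category destroys the gain.

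## 1 Introduction

Social media posts and news articles can be recorded as events on the nodes of a network. Such an event often belongs partly to several categories, so its mark is a probability vector. Zheng, Raskutti, Willett and Mark (2020) introduced a logistic-normal autoregression for these data, in which the influence along an edge depends on the categories involved. They proved risk bounds whose constants depend in an unspecified way on the number of categories and on the noise covariance. They also observed that the degree of mixed membership affects which of their methods performs better.

In their model, the same Gaussian noise has two opposing roles.

1. **It corrupts the response.** More noise makes the influence received by a node harder to see.
2. **It generates the design.** More noise pushes marks toward the vertices of the simplex, which makes it easier to tell which category exerted the influence.

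This raises the question of which noise, and hence which degree of mixed membership, makes the network easiest to learn. In a linear autoregression the noise scale is irrelevant, since changing it only rescales the trajectory. On the simplex the two effects do not cancel, and there is an optimum at which each event has effectively three categories.

**Many categories.** We allow the number of categories $K$ to be large, as well as the number of nodes $M$. No constant in our finite-sample bounds depends on $K$ or on the noise level.

### 1.1 Contributions

Suppose the network has $s$ edges, is observed for $T$ steps, and produces events with probability $q$.

- For isotropic noise of level $\sigma\ge1$, we show that the minimax squared error over sparse networks is of order
$$\frac{\sigma^2K}{\omega}\cdot\frac{s(K^2+\log M)}{q^2T},$$
where $\omega$ is the expected squared norm of a mark. A convex program attains this rate (Theorem 1).
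- For arbitrary noise, we identify the asymptotic cost $\mathcal D$ of estimating one edge (Theorem 2).
- We prove that the infimum of $\mathcal D$ over all intercepts and covariances is $(27/2+o(1))K^3\log K$. We also determine the noise variances, category frequencies and degree of mixing of every asymptotic minimizer (Theorem 3).
- For isotropic noise, we show that rounding the marks multiplies the cost by at least $(1-o(1))K/(2\log K)$, even when the marks are almost pure (Theorem 4).

### 1.2 Related Work

The closest work is Zheng et al. (2020), which builds on the unmarked models of Hall et al. (2016) and Mark et al. (2019) and on the categorical model of Tank et al. (2017). We know of no earlier minimax lower bound for the logistic-normal network model. A non-monotone dependence of reconstruction error on temperature is familiar from the inverse Ising problem (Nguyen et al., 2017). There the temperature rescales the couplings, whereas the effect studied here is already present at zero coupling.

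The softmax of independent Gaussians is the Gibbs measure of the random energy model of Derrida (1981), and $\omega$ is its mean participation ratio. The asymptotics of $\omega$ are known: see Derrida and Toulouse (1985) for the frozen phase and Fyodorov (2009) for the other phases. Giorlandino and Goldt (2025) use the same correspondence to study softmax attention.

Theorem 3 requires more, namely a sharp bound for individual categories under arbitrary correlations and intercepts. Chu and Raginsky (2025) bound expected soft maxima of general Gaussian vectors. Milman and Neeman (2022) and Mulgund (2026) prove extremal properties of the regular simplex for Gaussian perimeters and maxima. These results are related in spirit, but they concern different functionals and we do not use them.

Section 2 sets up the problem, Section 3 states the results, and Section 4 proves them. The lemmas are proved in Appendix A.

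## 2 Problem Formulation and Estimators

Let $M,K\ge2$, and let $P$ be the orthogonal projection of $\mathbb R^K$ onto $\mathbb H=\mathbf 1^\perp$. The softmax map is $\operatorname{sm}(y)_k=e^{y_k}/\sum_le^{y_l}$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms, and $\preceq$ for the semidefinite order.

### 2.1 Logistic-normal Model

Let $\nu\in\mathbb H$, let $\Sigma$ be a covariance matrix with range $\mathbb H$, and let $0<q<1$. These are known. The unknown network $A$ consists of $K\times K$ blocks $A_{mj}$ with columns in $\mathbb H$. There is an edge $j\to m$ when $A_{mj}\ne0$. Starting from $X^0=0$, we observe $X^1,\dots,X^{T+1}$, where
$$
Y_m^{t+1}=\nu+\sum_{j=1}^MA_{mj}X_j^t+\epsilon_m^{t+1},\qquad X_m^{t+1}=N_m^{t+1}\operatorname{sm}(Y_m^{t+1}).\tag{1}
$$
The variables $\epsilon_m^t\sim\mathcal N(0,\Sigma)$ and $N_m^t\sim\mathrm{Bernoulli}(q)$ are all independent, and $\mathcal F_t$ denotes the $\sigma$-field they generate up to time $t$. When $N_m^t=1$, the vector $Y_m^t=P\log X_m^t$ is observed.

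This is the constant-$q$ model of Zheng et al. (2020), written in centered log-ratio coordinates (Aitchison, 1986). Their relative network with baseline category $l$ has entries $(A_{mj})_{kk'}-(A_{mj})_{lk'}$. Averaging their squared Frobenius loss over the $K$ possible baselines gives exactly $2\|\widehat A-A\|_F^2$.

### 2.2 Purity and the Cost of an Edge

Let $Z=\operatorname{sm}(\nu+\epsilon)$, with $\epsilon\sim\mathcal N(0,\Sigma)$, be the mark of an uninfluenced event. Define
$$
p=\mathbb EZ,\qquad \Gamma=\mathbb EZZ^\top,\qquad \omega=\mathbb E\|Z\|^2,\qquad \mathcal D(\nu,\Sigma)=\operatorname{tr}(\Sigma)\operatorname{tr}(\Gamma^{-1}).
$$
The matrix $\Gamma$ is invertible because $Z$ has full support on the simplex. The *purity* $\omega\in(1/K,1)$ is the probability that two categories drawn independently from one mark agree. We call $\mathcal D$ the *cost of an edge*.

The *isotropic model* has $\nu=0$ and $\Sigma=\sigma^2P$. In this case symmetry gives
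$$
\Gamma=\gamma P+\frac{\mathbf 1\mathbf 1^\top}{K^2},\qquad \gamma=\frac{\omega-1/K}{K-1},\qquad \mathcal D=(K-1)\sigma^2\Big(K+\frac{K-1}{\gamma}\Big).\tag{2}
$$

### 2.3 Estimator

For a fixed receiving node $m$, put $V_{ij}=\sum_{t=1}^TN_m^{t+1}X_i^t(X_j^t)^\top$. We estimate $A_m=(A_{m1},\dots,A_{mM})$ by
$$
\widehat A_m\in\arg\min_B\ \frac12\sum_{t=1}^TN_m^{t+1}\Big\|Y_m^{t+1}-\nu-\sum_jB_jX_j^t\Big\|^2+\lambda\sum_j\|B_jV_{jj}^{1/2}\|_F,\tag{3}
$$
where the blocks $B_j$ have columns in $\mathbb H$. This is least squares with the standardized group penalty of Simon and Tibshirani (2012).

## 3 Theoretical Guarantees

We restrict the network in the same two ways as Zheng et al. (2020).

1. **Sparsity.** Let $S_m=\{j:A_{mj}\ne0\}$. We require $|S_m|\le\rho$ for all $m$ and $\sum_m|S_m|\le s$, where $\rho$ and $s$ are positive integers.
2. **Boundedness.** We require $\|A\|_{\rm row}:=\max_{m,k}\sum_j\max_l|(A_{mj})_{kl}|\le R$.

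Let $\mathcal A(\rho,s,R)$ be the resulting class.

### 3.1 The Minimax Rate in High Dimensions

**Theorem 1.** *Consider the isotropic model with $\sigma\ge1$ and $q\le q_0<1$, and put $n=q^2T\omega/K$.*

*(a) There are constants $C_0,C_1,C_2$, depending only on $R$ and $q_0$, such that the following holds. If $\lambda=C_0\sigma\sqrt{K^2+\log M}$ and $n\ge C_1\rho^2\log(MK)$, then for every $A\in\mathcal A(\rho,s,R)$, with probability at least $1-1/M$, the estimator (3) satisfies*
$$
\|\widehat A-A\|_F^2\le C_2\frac{s\sigma^2(K^2+\log M)}{n}.
$$

*(b) Suppose $\rho\le M/2$, $s\le\rho\lfloor M/2\rfloor$ and $n\ge\rho^2\sigma^2R^{-2}(1+K^{-2}\log M)$. For every estimator there is an $A\in\mathcal A(\rho,s,R)$ under which, with probability at least $1/2$,*
$$
\|\widehat A-A\|_F^2\ge c\,\frac{s\sigma^2(K^2+\log(M/\rho))}{n}.
$$
*Here $c>0$ is universal.*

Section 4.1 contains the proof. The bounds match when, for example, $\rho\le\sqrt M$. If $\log M\le K^2$, both are of order $s\mathcal D/(q^2T)$, by (2) and Lemma 4.1 below.

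For fixed $K$ and $\sigma$ the rate is $s\log M/(q^2T)$, because an edge is visible only when both of its ends fire. Theorem 2 in the March 2020 version of Zheng et al. states the rate $s\log M/(qT)$. Part (b) shows that the constant there must depend on $q$. That proof bounds the eigenvalues of $\operatorname{Cov}(X_m^t\mid\mathcal F_{t-1})$ below by a constant, although they are at most $q$.

### 3.2 The Exact Constant

Fix a directed graph $E$ with $s$ edges, with loops allowed. Let $\mathfrak R_T(E,R)$ be the minimax value of $\mathbb E\|\widehat A-A\|_F^2$ over networks supported on $E$ with $\|A\|_{\rm row}\le R$. Call $E$ *two-layer* if no node has both an incoming and an outgoing edge.

**Theorem 2.** *Fix $M,K,q,E$ and arbitrary $\nu,\Sigma$. For every $R>0$,*
$$
\liminf_{T\to\infty}q^2T\,\mathfrak R_T(E,R)\ge s\,\mathcal D(\nu,\Sigma).
$$
*Conversely,*
$$
\lim_{R\downarrow0}\limsup_{T\to\infty}q^2T\,\mathfrak R_T(E,R)\le\Big(1+\frac{q}{(1-q)K}\Big)s\,\mathcal D(\nu,\Sigma).
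$$
*If $E$ is two-layer, this upper bound holds for each fixed $R$.*

Section 4.2 contains the proof. The lower bound applies a fortiori when the graph is unknown.

### 3.3 The Optimal Noise

In the isotropic model, linearizing the softmax gives $\gamma\sim\sigma^2/K^2$ as $\sigma\to0$. Hence $\mathcal D\to K^2(K-1)^2$ in the small-noise limit. The known asymptotics of the random energy model give the following picture at larger noise.

**Proposition 1.** *In the isotropic model, let $\sigma=b\sqrt{2\log K}$ with $b>0$ fixed. As $K\to\infty$,*
$$
\mathcal D=\begin{cases}K^{4-2b^2+o(1)},&0<b\le1/\sqrt3,\\[2pt] K^{3+(1-b^2)^2/(4b^2)+o(1)},&1/\sqrt3\le b\le1,\\[2pt] \Big(\dfrac{2b^3}{b-1}+o(1)\Big)K^3\log K,&b>1.\end{cases}
$$

Section 4.3 gives a short proof. Thus raising the noise, with the network held fixed, can lower the minimax error by a factor of order $K/\log K$. The coefficient $2b^3/(b-1)$ has minimum $27/2$, attained at $b=3/2$.

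Our main theorem says that correlations, unequal variances and unequal category frequencies cannot improve on this value.

**Theorem 3.** *As $K\to\infty$,*
$$
\inf_{\nu,\Sigma}\mathcal D(\nu,\Sigma)=\Big(\frac{27}2+o(1)\Big)K^3\log K.
$$
*Suppose a sequence of pairs $(\nu,\Sigma)$ satisfies $\mathcal D\sim\frac{27}2K^3\log K$. Then $\omega\to1/3$, and for a uniformly random category $k$,*
$$
\Big(\frac{\Sigma_{kk}}{\log K},\ K\,\mathbb EZ_k,\ \frac{\mathbb EZ_k^2}{\mathbb EZ_k}\Big)\longrightarrow\Big(\frac92,\ 1,\ \frac13\Big)\quad\text{in probability}.
$$

Section 4.4 contains the proof. Neither diffuse marks nor pure marks are optimal: the effective number of categories per event, $1/\omega$, must tend to three.

### 3.4 Rounded Marks

The multinomial method of Zheng et al. (2020) first replaces each mark by the basis vector of its largest coordinate. Let $\widetilde{\mathfrak R}_T(E,R)$ be the minimax risk among all estimators that see only these rounded data.

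**Theorem 4.** *In the isotropic model, for every two-layer graph $E$ and all $\sigma,R>0$,*
$$
\liminf_{T\to\infty}q^2T\,\widetilde{\mathfrak R}_T(E,R)\ge\frac{(K-1)^2}{2K\log K}\,s\,\mathcal D.
$$

Section 4.5 contains the proof. By Theorem 3, the right side is at least $(27/4-o(1))sK^4$, uniformly in $\sigma$. So the gain in Proposition 1 cannot survive rounding.

## 4 Proofs

We state each lemma where it is needed and prove it in Appendix A.

### 4.1 Proof of Theorem 1

The first lemma controls the marks of a node under bounded influence.

**Lemma 4.1.** *In the isotropic model with $\sigma\ge1$, we have $c_0\omega/K\le\gamma\le\omega/K$ for a universal $c_0>0$. If $\|\delta\|_\infty\le R$, then $Z^\delta=\operatorname{sm}(\delta+\epsilon)$ satisfies $Z_k^\delta\le e^{2R}Z_k$ and $\mathbb EZ^\delta(Z^\delta)^\top\succeq e^{-4R}\gamma I$.*

**Upper bound.** Fix $m$. Let $V=(V_{ij})$, and define
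$$
\overline V=q\sum_{t=1}^T\mathbb E[X^t(X^t)^\top\mid\mathcal F_{t-1}],\qquad W_j=\sum_{t=1}^TN_m^{t+1}\epsilon_m^{t+1}(X_j^t)^\top,
$$
where $X^t$ is viewed as a vector in $\mathbb R^{MK}$.

Given $\mathcal F_{t-1}$, the vectors $X_j^t$ are independent. Each is distributed as $NZ^\delta$ for some $\|\delta\|_\infty\le R$, with $N\sim\mathrm{Bernoulli}(q)$ independent of $Z^\delta$. If $Z^\delta$ has mean $p_\delta$ and second moment $\Gamma_\delta$, then
$$\operatorname{Cov}(NZ^\delta)=q\Gamma_\delta-q^2p_\delta p_\delta^\top\succeq(1-q)\,q\Gamma_\delta.$$
A second moment matrix dominates the corresponding covariance matrix. Together with Lemma 4.1, this gives, for $c_1=c_0e^{-4R}$,
$$
\overline V\succeq(1-q_0)\operatorname{diag}(\overline V_{11},\dots,\overline V_{MM}),\qquad \overline V_{jj}\succeq c_1nI,\qquad \operatorname{tr}\overline V_{jj}\le e^{4R}Kn.\tag{4}
$$

**Lemma 4.2** (Gram matrix). *If $n\ge\log(MK)$, then with probability at least $1-1/(2M)$, for all $m,i,j$,*
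$$\|V_{ij}-\overline V_{ij}\|_{\rm op}\le\zeta:=C\sqrt{n\log(MK)},$$
*where $C$ depends only on $R$.*

**Lemma 4.3** (Noise term). *With probability at least $1-1/(2M)$, for all $m,j$,*
$$\|W_j(V_{jj}+nI)^{-1/2}\|_F^2\le\sigma^2\big(K\operatorname{tr}(V_{jj})/n+2\log(2M^3)\big).$$

Work on both events, and take $C_1$ large enough that $\zeta\le(1-q_0)c_1n/(96\rho)$. Then $\frac12\overline V_{jj}\preceq V_{jj}\preceq\frac32\overline V_{jj}$. In particular, $V_{jj}+nI\preceq(1+2/c_1)V_{jj}$ and $\operatorname{tr}V_{jj}\le\frac32e^{4R}Kn$. For $C_0$ large, Lemma 4.3 therefore gives $\|W_jV_{jj}^{-1/2}\|_F\le\lambda/2$.

We now follow the cone argument of Bickel et al. (2009). Put $\Delta=\widehat A_m-A_m$ and $a_j=\|\Delta_jV_{jj}^{1/2}\|_F$, so that $\|\Delta_j\|_F^2\le2a_j^2/(c_1n)$. Comparing the objective (3) at $\widehat A_m$ and at $A_m$ yields
$$
\operatorname{tr}(\Delta V\Delta^\top)\le3\lambda\sum_{j\in S_m}a_j-\lambda\sum_{j\notin S_m}a_j.\tag{5}
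$$
The left side is nonnegative, so $\sum_ja_j\le4\sqrt\rho\,\|a\|$. By (4) and Lemma 4.2,
$$
\operatorname{tr}(\Delta V\Delta^\top)\ge\frac23(1-q_0)\|a\|^2-\frac{2\zeta}{c_1n}\Big(\sum_ja_j\Big)^2\ge\frac{1-q_0}3\|a\|^2.
$$
Combining this with (5) gives $\|a\|\le9\lambda\sqrt{|S_m|}/(1-q_0)$. Hence $\|\Delta\|_F^2\le162\lambda^2|S_m|/(c_1n(1-q_0)^2)$. Summing over $m$ proves (a).

**Lower bound.** We use two standard results.

- *Gilbert–Varshamov bound.* Over an alphabet of size $Q\ge2$, there are at least $Q^{r/6}$ words of length $r$ whose pairwise Hamming distances exceed $r/4$.
- *Fano's method* (Tsybakov, 2009, Theorem 2.5). Let $\theta_0,\dots,\theta_J$, with $J\ge2$, be pairwise at distance at least $2d$, and suppose $\mathrm{KL}(\mathbb P_{\theta_i}\|\mathbb P_{\theta_0})\le10^{-3}\log J$ for all $i$. Then every estimator errs by at least $d$ with probability at least $1/2$ under some $\theta_i$.

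Let $h=\lfloor K/2\rfloor$, and take a Gilbert–Varshamov code $\mathcal C\subset\{\pm1\}^{h\times h}$. For a number $\kappa>0$ chosen below, associate with each $\Xi\in\mathcal C$ the block
$$\kappa\,\Xi\otimes\begin{pmatrix}1&-1\\-1&1\end{pmatrix},$$
padded with zeros if $K$ is odd. Its rows and columns sum to zero, and its squared norm is $4h^2\kappa^2$. Distinct blocks are at squared distance at least $4h^2\kappa^2$.

Reserve $\lfloor M/2\rfloor$ nodes as receivers. From the other nodes form $\rho$ disjoint groups of $\lfloor M/(2\rho)\rfloor$ sources each. Fix $s$ distinct pairs consisting of a receiver and a group. For each pair, we place one edge by choosing a source in the group and a block. This is a choice among $Q=\lfloor M/(2\rho)\rfloor|\mathcal C|$ symbols, and $\log Q\ge c'\ell$, where $\ell=K^2+\log(M/\rho)$ and $c'>0$ is universal.

A second Gilbert–Varshamov code now gives $J\ge Q^{s/6}>1$ networks. These networks and the zero network are pairwise at squared distance at least $sh^2\kappa^2$.

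Sources have no parents, and $A_{mj}\mathbf 1=0$. So for fixed $m$ and $t$, the vectors $A_{mj}X_j^t$ are independent and centered. Since $\gamma\le\omega/K$,
$$
\mathrm{KL}(\mathbb P_A\|\mathbb P_0)=\frac q{2\sigma^2}\sum_{t,m}\mathbb E\Big\|\sum_jA_{mj}X_j^t\Big\|^2=\frac{q^2T\gamma}{2\sigma^2}\|A\|_F^2\le\frac{2nsh^2\kappa^2}{\sigma^2}.
$$
Set $h^2\kappa^2=c''\sigma^2\ell/n$ with a small universal $c''$. Then the divergence is at most $10^{-3}\log J$. Since $h\ge K/3$, the assumption on $n$ also gives $\|A\|_{\rm row}\le\rho\kappa\le R$. Fano's method proves (b). ∎

### 4.2 Proof of Theorem 2

Fix a node $m$ whose parent set $S_m$ in $E$ is nonempty. Write $x_t=(X_j^t)_{j\in S_m}$, and let $G_m=\mathbb E\,x_tx_t^\top$ under $A=0$. The diagonal blocks of $G_m$ equal $q\Gamma$, and $G_m$ dominates the block-diagonal matrix with blocks $q\Gamma-q^2pp^\top$. Since $\Gamma\mathbf 1=p$, the Sherman–Morrison formula gives
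$$
\Gamma^{-1}\preceq q\,(G_m^{-1})_{jj}\preceq(\Gamma-qpp^\top)^{-1}=\Gamma^{-1}+\frac q{1-q}\mathbf 1\mathbf 1^\top.
$$
Also $\operatorname{tr}\Gamma\le1$ implies $\operatorname{tr}\Gamma^{-1}\ge K^2$. Therefore
$$
s\mathcal D\le q\operatorname{tr}(\Sigma)\sum_m\operatorname{tr}(G_m^{-1})\le\Big(1+\frac q{(1-q)K}\Big)s\mathcal D.\tag{6}
$$
The moments of $\operatorname{sm}(\nu+\delta+\epsilon)$ are continuous in $\delta$. So there is a deterministic $\eta(R)$, tending to zero with $R$, such that for all $t\ge1$ and all admissible $A$,
$$
\big\|\mathbb E_A[x_tx_t^\top\mid\mathcal F_{t-1}]-G_m\big\|_{\rm op}\le\eta(R).\tag{7}
$$
For a two-layer graph we can take $\eta\equiv0$.

**Lower bound.** We use the van Trees inequality (Gill and Levit, 1995). If the model has Fisher information $\mathcal I(A)$, and $\pi$ is a smooth compactly supported prior with finite Fisher information $\mathcal I_\pi$, then the Bayes squared error is at least $\operatorname{tr}[(\int\mathcal I\,d\pi+\mathcal I_\pi)^{-1}]$.

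Here $\mathcal I(A)$ is block diagonal over $m$, with blocks $q\sum_t\mathbb E_A[x_tx_t^\top]\otimes\Sigma^{-1}$, where $\Sigma$ is inverted on $\mathbb H$. Take a fixed prior supported in $\|A\|_{\rm row}\le R'\le R$ and apply (7). Letting $T\to\infty$ and then $R'\to0$ gives
$$\liminf_{T\to\infty}T\,\mathfrak R_T\ge q^{-1}\operatorname{tr}(\Sigma)\sum_m\operatorname{tr}(G_m^{-1}).$$
The claim follows from (6).

**Upper bound.** Let $V=\sum_tN_m^{t+1}x_tx_t^\top$ and $W=\sum_tN_m^{t+1}\epsilon_m^{t+1}x_t^\top$. Fix a small $\eta'>0$, and let $R$ satisfy $\eta(R)<\eta'$. If $\|V/(qT)-G_m\|_{\rm op}\le\eta'$, use least squares on $S_m$, whose error is $WV^{-1}$. Otherwise estimate $A_m$ by zero.

Each entry of $V-q\sum_t\mathbb E_A[x_tx_t^\top\mid\mathcal F_{t-1}]$ splits, over even and odd $t$, into two martingales with bounded increments. By (7) and Azuma's inequality, the second case has exponentially small probability, uniformly in $A$. The parameter set is bounded, so this case contributes $o(1/T)$ to the risk.

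In the first case, $\|WV^{-1}\|_F\le(1+O(\eta'))\|WG_m^{-1}\|_F/(qT)$. Orthogonality of martingale increments gives
$$
\mathbb E\|WG_m^{-1}\|_F^2=\operatorname{tr}(\Sigma)\operatorname{tr}\big(G_m^{-1}(\mathbb EV)G_m^{-1}\big)=(1+O(\eta'))\,qT\operatorname{tr}(\Sigma)\operatorname{tr}(G_m^{-1}).
$$
Sum over $m$, apply (6), and let $\eta'\to0$. ∎

### 4.3 Proof of Proposition 1

The following asymptotics are due to Derrida and Toulouse (1985) and Fyodorov (2009, Eq. (9)). We include a proof in the appendix for completeness.

**Lemma 4.4.** *In the isotropic model with $\sigma=b\sqrt{2\log K}$,*
$$
\omega=\begin{cases}K^{-1+2b^2+o(1)},&0<b\le1/\sqrt3,\\ K^{-(1-b^2)^2/(4b^2)+o(1)},&1/\sqrt3\le b\le1,\\ 1-1/b+o(1),&b>1.\end{cases}
$$

In each case $K\omega\to\infty$, so (2) gives $\mathcal D\sim\sigma^2K^3/\omega$. Substituting proves the proposition. ∎

### 4.4 Proof of Theorem 3

The upper bound is Proposition 1 with $b=3/2$. For the lower bound, define the purity of category $k$ by
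$$y_k=\mathbb EZ_k^2/\mathbb EZ_k\in(0,1).$$
The key lemma says that few categories can have both high purity and low noise, just as Kraft's inequality says that few codewords can be short.

**Lemma 4.5** (Kraft-type inequality). *For all $\nu,\Sigma$ and $0\le u<1$,*
$$
\sum_{k:\,y_k>u}\exp\Bigg\{-\Bigg((1-u)\sqrt{\frac{\Sigma_{kk}}2}+\sqrt{\log\frac2{(y_k-u)^2}}\Bigg)^2\Bigg\}\le1.
$$

A second lemma rules out small noise.

**Lemma 4.6.** *For $K\ge8$ and all $\nu,\Sigma$, we have $\mathcal D\ge cK^4\exp(-24\operatorname{tr}(\Sigma)/K)$, with $c>0$ universal.*

Consider any sequence of pairs $(\nu,\Sigma)$ with $K\to\infty$ and $\mathcal D/(2K^3\log K)\to d<\infty$. We must show that $d\ge27/4$. Put
$$b_k=\sqrt{\Sigma_{kk}/(2\log K)},\qquad w_k=Kp_k,$$
and write $\langle\cdot\rangle$ for the average over $k$, so that $\langle w\rangle=1$. Since $(\Gamma^{-1})_{kk}\ge1/\Gamma_{kk}=1/(p_ky_k)$,
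$$
\frac{\mathcal D}{2K^3\log K}\ge\langle b^2\rangle\Big\langle\frac1{wy}\Big\rangle.\tag{8}
$$
The second factor is at least 1 by Jensen's inequality. Lemma 4.6 reads $\mathcal D\ge cK^{4-48\langle b^2\rangle}$, so the first factor stays bounded away from zero. Hence both factors are bounded.

The empirical laws of $(b_k,w_k,y_k)$ are therefore tight on $[0,\infty)^2\times[0,1]$. Pass to a subsequence along which they converge to the law of a random triple $(b,w,y)$. Lower semicontinuity gives
$$
\mathbb Ew\le1,\qquad \mathbb E\frac1{wy}<\infty,\qquad \mathbb Eb^2\cdot\mathbb E\frac1{wy}\le d.
$$
In particular, $w,y>0$ almost surely.

Fix rational $u\in[0,1)$ and $\eta\in(0,1)$. By Lemma 4.5, the number of categories with $y_k>u+\eta$ and $(1-u)b_k<1-\eta$ is at most
$$
\exp\Big\{\Big((1-\eta)\sqrt{\log K}+\sqrt{\log(2/\eta^2)}\Big)^2\Big\}=o(K).
$$
These two conditions define an open set, which therefore has probability zero in the limit. Since $y>0$, we may let $u\uparrow y$ and $\eta\downarrow0$ through rationals with $u+\eta<y$. This gives
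$$
(1-y)\,b\ge1\quad\text{almost surely}.\tag{9}
$$
The function $y(1-y)^2$ has maximum $4/27$ on $[0,1]$, attained only at $y=1/3$. So (9) implies $b^2/y\ge27/4$, with equality only at $(b,y)=(3/2,1/3)$. Hölder's inequality now yields
$$
d\ge\mathbb Eb^2\cdot\mathbb E\frac1{wy}\cdot\mathbb Ew\ge\Big(\mathbb E\big[(b^2/y)^{1/3}\big]\Big)^3\ge\frac{27}4.
$$
This proves the first assertion.

If $d=27/4$, then $b=3/2$ and $y=1/3$ almost surely. It follows that $\mathbb E(1/w)\le1$. Together with $\mathbb Ew\le1$, this forces $w=1$. Every subsequential limit is thus the same point mass, which gives the stated convergence in probability. Finally, $\langle|w-1|\rangle=2\langle(1-w)_+\rangle\to0$, so $\omega=\langle wy\rangle\to1/3$. ∎

### 4.5 Proof of Theorem 4

For $t=1,\dots,T$, group the rounded sources at time $t$ with the rounded receivers at time $t+1$. Since $E$ is two-layer, these groups are i.i.d., and the remaining observations carry no information on $A$. Each group takes finitely many values, with positive probabilities that are smooth in $A$. Its Fisher information $\widetilde{\mathcal I}(A)$ is therefore continuous.

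The score of the rounded data is the conditional expectation of the full score. At $A=0$ all nodes and times are independent, so the score for the block $A_{mj}$ is
$$
\sigma^{-2}N_m^{t+1}\,\mathbb E[\epsilon_m^{t+1}\mid k^*]\ \mathbb E[X_j^t\mid\widetilde X_j^t]^\top.
$$
Here $k^*$ is the index of the largest coordinate of $\epsilon_m^{t+1}$, and $\widetilde X_j^t$ is the rounded version of $X_j^t$.

Let $\mu_K\le\sqrt{2\log K}$ be the expected maximum of $K$ independent standard Gaussians. By symmetry, $\mathbb E[\epsilon_m^{t+1}\mid k^*=k]=\sigma\mu_K\frac K{K-1}Pe_k$. By Jensen's inequality, $\mathbb E[X_j^t\mid\widetilde X_j^t]$ has second moment at most $q\Gamma$. Each of the $s$ diagonal blocks of $\widetilde{\mathcal I}(0)$ is thus dominated by
$$
\frac{K\mu_K^2}{(K-1)^2}\cdot\frac{q^2}{\sigma^2}\,\Gamma\otimes I_{\mathbb H}.
$$
For a positive definite matrix, the trace of the inverse is at least the sum of the traces of the inverses of its diagonal blocks. Applying the van Trees inequality with shrinking priors, as in Section 4.2, gives
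$$\liminf_{T\to\infty}q^2T\,\widetilde{\mathfrak R}_T\ge\frac{(K-1)^2}{K\mu_K^2}\,s\,\mathcal D,$$
and the theorem follows. ∎

## 5 Conclusion

In a logistic-normal network with many categories, noise in the marks can make estimation polynomially easier. The best noise has variance about $\frac92\log K$ per category and produces marks of purity $1/3$. No intercept or covariance brings the cost of an edge below $(27/2-o(1))K^3\log K$.

The constant $27/2$ is a lower bound for every graph and every coupling bound $R$. We have shown that it is attained on known graphs that are weakly coupled or two-layer. For unknown graphs and fixed $R$, we match it up to a constant factor when $\log M\le K^2$. We have not determined the exact minimizer at finite $K$, nor treated event probabilities that depend on the past.

## Appendix A: Proof of Lemmas

### A.1 Lemmas in Section 4.1

**Proof of Lemma 4.1.** The bound $\gamma\le\omega/K$ follows from (2) and $\omega\le1$. It also shows that $\Gamma\succeq\gamma I$, since the other eigenvalue of $\Gamma$ is $1/K$.

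For the lower bound, write $Z=\operatorname{sm}(\sigma g)$ with $g\sim\mathcal N(0,I_K)$. Then
$$
2\gamma=\mathbb E(Z_1-Z_2)^2=\mathbb E\Big[(Z_1+Z_2)^2\tanh^2\frac{\sigma(g_1-g_2)}2\Big].
$$
Condition on $g_1+g_2,g_3,\dots,g_K$, which are independent of $g_1-g_2$. Both factors are then nondecreasing in $|g_1-g_2|$, so they are nonnegatively correlated. Since $\mathbb E(Z_1+Z_2)^2\ge2\omega/K$ and $\sigma\ge1$, we can take $c_0=\mathbb E\tanh^2((g_1-g_2)/2)$.

Finally, $Z_k^\delta=e^{\delta_k}Z_k/\sum_le^{\delta_l}Z_l$, and the denominator lies in $[e^{-R},e^R]$. This gives $Z_k^\delta\le e^{2R}Z_k$. It also gives, for every $v\in\mathbb R^K$,
$$
\mathbb E\langle v,Z^\delta\rangle^2\ge e^{-2R}\,\mathbb E\Big(\sum_kv_ke^{\delta_k}Z_k\Big)^2\ge e^{-4R}\gamma\|v\|^2.\qquad∎
$$

**Proof of Lemma 4.2.** We use the matrix Freedman inequality (Tropp, 2011, Corollary 1.3). Let $D_t$ be $K\times K$ martingale differences of norm at most 2. Suppose the sums of the conditional expectations of $D_tD_t^\top$ and of $D_t^\top D_t$ both have norm at most $v$. Then
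$$\mathbb P\Big(\Big\|\sum_tD_t\Big\|_{\rm op}\ge x\Big)\le2K\exp\Big(-\frac{x^2/2}{v+2x/3}\Big).$$

Put $H_t=N_m^{t+1}X_i^t(X_j^t)^\top$ and $D_t=H_t-\mathbb E[H_t\mid\mathcal F_{t-1}]$, so that $V_{ij}-\overline V_{ij}=\sum_tD_t$. Since $D_t$ is $\mathcal F_{t+1}$-measurable, the even terms and the odd terms each form a martingale difference sequence, with norms at most 2.

The conditional expectation of $D_tD_t^\top$ is dominated by that of $H_tH_t^\top$. The latter is symmetric with nonnegative entries, so its norm is at most its largest row sum. By Lemma 4.1, this row sum satisfies
$$
q\max_k\mathbb E\big[\|X_j^t\|^2X_{ik}^t\mid\mathcal F_{t-1}\big]\le e^{6R}q^2\omega/K.
$$
For $i\ne j$ this uses conditional independence. For $i=j$ it uses $\mathbb E[\|Z\|^2Z_k]=\omega/K$, which holds by symmetry. The same bound applies to $D_t^\top D_t$, so we can take $v=e^{6R}n$.

Set $x=\zeta/2$, and take a union bound over $m,i,j$ and the two parities. ∎

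**Proof of Lemma 4.3.** We use the method of mixtures, as in Abbasi-Yadkori et al. (2011). For a fixed $K\times K$ matrix $\Theta$ with columns in $\mathbb H$, successive conditioning gives
$$
\mathbb E\exp\Big(\frac{\langle\Theta,W_j\rangle}\sigma-\frac12\operatorname{tr}(\Theta V_{jj}\Theta^\top)\Big)=1.
$$
Integrate over $\Theta\sim\mathcal N(0,I/n)$ on this $K(K-1)$-dimensional space to obtain
$$
\mathbb E\Big[\det(I+V_{jj}/n)^{-(K-1)/2}\exp\Big(\frac{\|W_j(V_{jj}+nI)^{-1/2}\|_F^2}{2\sigma^2}\Big)\Big]=1.
$$
Apply Markov's inequality at level $2M^3$, use $\log\det(I+V_{jj}/n)\le\operatorname{tr}(V_{jj})/n$, and take a union bound over $m,j$. ∎

### A.2 Lemma in Section 4.3

**Proof of Lemma 4.4.** Let $L=\log K$, and write $Z=\operatorname{sm}(\sigma g)$ with $g\sim\mathcal N(0,I_K)$.

*Case $b>1$.* The function $F_K(b)=L^{-1}\mathbb E\log\sum_ke^{b\sqrt{2L}g_k}$ is convex. For $b\ge1$, monotonicity of $\ell_p$ norms and Jensen's inequality give $F_K(b)\le bF_K(1)\le2b$. Also $F_K(b)\ge b\sqrt{2/L}\,\mathbb E\max_kg_k\to2b$. By convexity, $F_K'(b)\to2$ for $b>1$. Gaussian integration by parts gives $F_K'(b)=2b(1-\omega)$, which proves the claim.

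*Case $b\le1$.* Let $S=\sum_{k\ge2}e^{\sigma g_k}$, which is independent of $g_1$. We have $\omega=K\,\mathbb EZ_1^2$, and $Z_1^2$ is within a factor 4 of $\min(1,e^{2\sigma g_1}/S^2)$.

By Markov's inequality, $S\le2K^{1+b^2}$ with probability at least $1/2$. For $0<b'<b$, the number of $k\ge2$ with $g_k\ge b'\sqrt{2L}$ is binomial with mean $K^{1-b'^2+o(1)}$. By Chernoff's bound, $S\ge K^{1-b'^2+2bb'-o(1)}$ outside an event whose probability is smaller than every power of $K$. This exponent tends to $1+b^2$ as $b'\uparrow b$.

Laplace's method in the variable $x=g_1/\sqrt{2L}$ now gives
$$
\frac{\log\omega}L\longrightarrow1-\min_x\big\{x^2+2(1+b^2-2bx)_+\big\}.
$$
The minimum is attained at $x=\min\{2b,(1+b^2)/(2b)\}$, which yields the two stated exponents. ∎

### A.3 Lemmas in Section 4.4

Write $\epsilon=\Sigma^{1/2}\xi$ with $\xi\sim\mathcal N(0,I_K)$. The function $U(\xi)=\log\sum_le^{\nu_l+\epsilon_l}$ is convex, and $Z_k=e^{\nu_k+\epsilon_k-U}$.

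**Proof of Lemma 4.5.** We use two classical facts.

- Marginals of a log-concave function are log-concave (Prékopa, 1973).
- Under a probability density $e^{-\Psi}$ with $\nabla^2\Psi\succeq I$, the linear function $\langle v,\xi\rangle$ has variance at most $\|v\|^2$ (Brascamp and Lieb, 1976).

Put $a=1-u\in(0,1]$. Let $\mu$ be the probability measure with density proportional to $\exp(-\|\xi\|^2/2-aU(\xi))$. Since $\sum_k\mathbb E_\mu Z_k=1$, it suffices to show that $\mathbb E_\mu Z_k$ is at least the $k$th summand in the lemma. Fix $k$ with $y_k>u$.

*Step 1: purity controls a fractional moment.* Raising $\nu_k$ by $\theta$ changes $p_k$ to
$$
\varphi(\theta)=\mathbb E\frac{e^\theta Z_k}{1-Z_k+e^\theta Z_k}.
$$
The integrand is a softmax coordinate of an affine function of $(\theta,\xi)$, so it is jointly log-concave. By Prékopa's theorem, $\varphi$ is log-concave. Since $\varphi(0)=p_k$ and $\varphi'(0)=\mathbb E[Z_k(1-Z_k)]=p_k(1-y_k)$, we get
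$$\varphi(\theta)\le p_ke^{(1-y_k)\theta}.$$
Take $e^\theta=1/z$ with $0<z\le1$. The integrand is at least $1/2$ on $\{Z_k\ge z\}$, so $\mathbb P(Z_k\ge z)\le2p_kz^{y_k-1}$. Integrating this tail bound gives
$$
\mathbb EZ_k^a\le2p_k\int_0^1az^{a+y_k-2}\,dz\le\frac{2p_k}{y_k-u}.
$$
Let $\mu_k$ be the law of $\xi$ reweighted by $Z_k^a$. Since $Z_k^{1+a}\ge Z_k^2$,
$$
\mathbb E_{\mu_k}Z_k=\frac{\mathbb EZ_k^{1+a}}{\mathbb EZ_k^a}\ge\frac{y_k(y_k-u)}2\ge e^{-\alpha^2},\qquad\alpha:=\sqrt{\log\frac2{(y_k-u)^2}}.\tag{10}
$$

*Step 2: each $\mu_k$ is a linear tilt of $\mu$.* Let $\Lambda(t)=\log\mathbb E_\mu e^{t\epsilon_k}$. The formula for $Z_k$ shows that $d\mu_k/d\mu=e^{a\epsilon_k-\Lambda(a)}$.

The derivative $\Lambda''(t)$ is the variance of $\epsilon_k$ under the density proportional to $\exp(-\|\xi\|^2/2-aU+t\epsilon_k)$. By the Brascamp–Lieb inequality, it is at most $\Sigma_{kk}$. Thus $f(t)=\Lambda(t)-\Sigma_{kk}t^2/2$ is concave with $f(0)=0$, and so $f(ra)\le rf(a)$ for $r>1$. Equivalently,
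$$
\mathbb E_\mu\Big(\frac{d\mu_k}{d\mu}\Big)^r=e^{\Lambda(ra)-r\Lambda(a)}\le e^{r(r-1)\beta^2},\qquad\beta:=a\sqrt{\Sigma_{kk}/2}.\tag{11}
$$

*Step 3: change of measure.* We apply Hölder's inequality as in strong converses for channel coding (Arimoto, 1973). Using (10), (11) and $Z_k^{r/(r-1)}\le Z_k$,
$$
e^{-\alpha^2}\le\mathbb E_{\mu_k}Z_k\le e^{(r-1)\beta^2}(\mathbb E_\mu Z_k)^{(r-1)/r}.
$$
Hence $-\log\mathbb E_\mu Z_k\le r\beta^2+\frac r{r-1}\alpha^2$. Choosing $r=1+\alpha/\beta$ gives $\mathbb E_\mu Z_k\ge e^{-(\alpha+\beta)^2}$, as required. ∎

**Proof of Lemma 4.6.** Let $\tau=\operatorname{tr}(\Sigma)/K$ and $h=\lfloor K/4\rfloor\ge2$. At least $K/2$ categories have $\Sigma_{kk}\le2\tau$. Among them, choose disjoint sets $I$ and $J$ of size $h$ with $\max_{k\in I}\nu_k\le\min_{l\in J}\nu_l$.

Let $\bar\epsilon$ be the average of $\epsilon_l$ over $l\in J$. Its variance is at most $2\tau$. By the AM–GM inequality, $e^U\ge he^{\nu_k+\bar\epsilon}$ for each $k\in I$. Hence, for $k\in I$,
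$$
\mathbb E\big(Z_k-e^{\nu_k-U}\big)^2\le h^{-2}\,\mathbb E\big[\epsilon_k^2e^{2|\epsilon_k|}e^{-2\bar\epsilon}\big]\le Ch^{-2}\tau e^{24\tau}.
$$
The last step is Hölder's inequality with three equal exponents, and $C$ is universal.

Let $v_1,\dots,v_{h-1}$ be orthonormal vectors supported on $I$ and orthogonal to $(e^{\nu_k})_k$. They annihilate the random vector $(e^{\nu_k-U})_k$. By Bessel's inequality,
$$\sum_iv_i^\top\Gamma v_i\le\sum_{k\in I}\mathbb E\big(Z_k-e^{\nu_k-U}\big)^2\le\frac{C\tau e^{24\tau}}h.$$
Two applications of the Cauchy–Schwarz inequality give
$$
\operatorname{tr}\Gamma^{-1}\ge\sum_i\frac1{v_i^\top\Gamma v_i}\ge\frac{h(h-1)^2}{C\tau e^{24\tau}}.
$$
Multiplying by $\operatorname{tr}\Sigma=K\tau$ proves the lemma. ∎
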